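# Gaussian Mean Testing under Semialgebraic Truncation: Few Constraints versus Many

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a $d$-dimensional spherical Gaussian is centered, given only the samples that land in an unknown set. For arbitrary sets this is impossible once the hidden mass exceeds the total variation distance between the two hypotheses. We study that regime, at constant accuracy and hidden mass, for sets described by a Boolean formula in $s$ polynomial inequalities of fixed degree $k\ge2$.

For every fixed $s$, the sample complexity is $\Theta(d^{\lfloor k/2\rfloor})$, although the set has about $d^k$ parameters. For $C\log^2d\le s\le2^{\sqrt d}$, it is $sd^k$ up to factors polylogarithmic in $sd$.

The upper bound for fixed $s$ also holds for estimation and is polynomial in the inverse accuracy and inverse survival mass. It allows unobserved Gaussian noise in the inequalities and, for $k\ge4$, an arbitrary unknown covariance. Its main ingredient is a quantitative transcendence theorem: Gaussian orthant probabilities with polynomially varying parameters cannot be nontrivial exponential tilts of one another. All our bounds concern samples, not running time.

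## 1 Introduction

Gaussian mean testing asks whether a vector observed through white noise is zero or has norm at least $\alpha$. Canonne, Gouleakis, Wang and Yang [CGWY25] studied it under *truncation*, where samples outside a set $S$ are never recorded. When $S$ is known, $\Theta(\sqrt d)$ samples are needed. When $S$ is unknown and arbitrary, the complexity rises from $\sqrt d$ to $d$ as the hidden mass grows, and then becomes infinite. They ask what can be gained from structural assumptions on $S$, and what happens if the alternative has unknown covariance.

Selection is often governed by a list of rules, such as eligibility thresholds, whose coefficients the analyst does not know. Semialgebraic sets model this situation. The general method for them is to learn $S$, at a cost equal to its VC dimension [KTZ19]. But the set is only a nuisance parameter. We show that learning it is unnecessary for any fixed number of rules, and that its cost is unavoidable once there are polylogarithmically many.

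**Problem formulation.** Let $\mathcal S(k,s)$ be the class of subsets of $\mathbb R^d$ defined by a Boolean formula with at most $s$ leaves, each an inequality $p(x)\ge0$ with $\deg p\le k$. Write $\mathcal N(\mu,\Sigma,S)$ for $\mathcal N(\mu,\Sigma)$ conditioned on $S$.

We receive i.i.d. samples from $\mathcal N(\mu,I_d,S)$, where $S\in\mathcal S(k,s)$ is unknown and has mass at least $1-\varepsilon$ under $\mathcal N(\mu,I_d)$. Given $\alpha\in(0,1]$, a tester must satisfy:

- **(Completeness)** if $\mu=0$, it accepts with probability at least $2/3$;
- **(Soundness)** if $|\mu|\ge\alpha$, it rejects with probability at least $2/3$.

Let $\Phi$ be the standard normal distribution function and put $\varepsilon^*(\alpha)=2\Phi(\alpha/2)-1$. If $\varepsilon<\varepsilon^*$, the halfspace bisecting $0$ and $\mu$ has probabilities differing by at least $1-\frac{1-\varepsilon^*}{1-\varepsilon}$ under the two hypotheses. So $O(d)$ samples suffice for arbitrary sets. Our subject is the remaining regime $\varepsilon>\varepsilon^*$.

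Our upper bound also covers noisy selection, as in the probit models of Economics [Hec79]. Let $\mathcal W(k,s)$ consist of the functions
$$w(x)=\Pr_{\xi\sim\mathcal N(0,\Omega)}[\,p(x)+\xi\in B\,],$$
where $p:\mathbb R^d\to\mathbb R^s$ has degree at most $k$, $\Omega\succeq0$, and $B$ is a union of orthants. The law $\mathcal N(\mu,\Sigma,w)$ arises by keeping each sample $x$ with probability $w(x)$. Its *survival mass* is the mean of $w$ under $\mathcal N(\mu,\Sigma)$. Taking $\Omega=0$ gives every set in $\mathcal S(k,s)$.

### 1.1 Our contributions

Fix $k\ge2$, $\alpha\in(0,1]$ and $\varepsilon\in(\varepsilon^*(\alpha),1)$.

- **Few constraints.** For every fixed $s$, the sample complexity is $\Theta(d^{\lfloor k/2\rfloor})$ (Theorems 1 and 5). The exponent depends neither on the number of inequalities nor on how they are combined. For example, $O(d)$ samples suffice under any fixed number of cubic constraints.
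- **Estimation, noise and covariance.** The upper bound holds for estimating $\mu$ under any rule in $\mathcal W(k,s)$, with polynomial dependence on the inverse accuracy and inverse survival mass. For $k\ge4$ the same bound holds for learning an arbitrary nondegenerate Gaussian.
- **Many constraints.** For $C\log^2d\le s\le2^{\sqrt d}$, testing takes $sd^k$ samples up to polylogarithmic factors (Theorem 9). It is then as hard as learning the set.

| Truncation set | $\mathcal S(k,s)$, $s$ fixed | $\mathcal S(k,s)$, $C\log^2d\le s\le2^{\sqrt d}$ | Arbitrary |
|---|---|---|---|
| Samples | $\Theta(d^{\lfloor k/2\rfloor})$ | $\tilde\Theta(sd^k)$ | $\infty$ [DGTZ18] |

*Table 1: Mean testing under unknown truncation, for fixed $k\ge2$, $\alpha$ and $\varepsilon>\varepsilon^*(\alpha)$.*

The upper bound has the following explanation. With $d^{\lfloor k/2\rfloor}$ samples one can probe polynomials of degree up to $k/2$. The remaining components of the constraints appear linearly and behave like Gaussian noise. The survival probability therefore looks like a sum of Gaussian orthant probabilities. To conceal a change of mean, two such sums would have to differ by an exponential factor. We prove that they cannot, even approximately.

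### 1.2 Related Works

**Learning under unknown truncation.** Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] proved impossibility for arbitrary sets. The VC bound of [KTZ19] gives $\tilde O(sd^k+d^2)$ samples for $\mathcal S(k,s)$. Efficient algorithms for halfspaces appear in [LMZ24, LSSW26].

The closest work is by Vári-Kakas and Wiedmer [VW26]. At constant mass, they learn the Gaussian with $d^{O(sk)}/\alpha^2$ time and samples, using a polynomial that vanishes on $\partial S$. They also prove a $d^{\Omega(k)}$ sample lower bound for one inequality. We determine the exponent for every fixed $s$, although our estimator is inefficient and has a worse dependence on $\alpha$.

**Testing and noisy selection.** Mean testing for non-Gaussian noise is studied in [WOG26], and detecting polynomial truncation of a known distribution in [DLNS24]. For a scalar normal outcome, Miao, Ding and Geng [MDG16] showed that probit selection is identifiable, whereas logistic selection need not be. Some restriction on the noise $\xi$ is therefore necessary.

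**Structure of Gaussian polynomials.** Lemma 2 belongs to the line of decompositions of Kane [Kan12], De and Servedio [DS14], and Jones [Jon26]. Herry, Malicet and Poly [HMP24] showed that degree $\lfloor k/2\rfloor$ governs asymptotic normality. We prove the version we need using the greedy step of [FK99] and Gaussian interpolation [NP12].

**Algebraic identifiability.** Lemma 3 combines Plackett's formula [Pla54] with the independence criterion for iterated integrals of [DDMS11]. The use of Hilbert's basis theorem to obtain polynomial rates follows Belkin and Sinha [BS10].

## 2 Notation and Preliminaries

**Notation.** The Euclidean norm of a vector or tensor is $|\cdot|$, and $\gamma$ is the standard Gaussian measure. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm of a function and for the operator norm of a matrix. Constants $c,C$ may change from line to line and depend only on parameters declared fixed.

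**Gaussian polynomials.** For polynomials $F,G$ of bounded degree, the following hold in every dimension [NP12, CW01]:

- All $L^p$ norms with $1\le p<\infty$ are equivalent.
- Both $\|FG\|$ and $\|\langle\nabla F,\nabla G\rangle\|$ are $O(\|F\|\|G\|)$.
- (Carbery–Wright) If $F\neq0$ has degree at most $k$, then $\Pr[|F|\le t\|F\|]=O(t^{1/k})$.

**Minimum distance estimation.** Both of our upper bounds use the following classical procedure [Yat85].

> **Algorithm 1.** Input: samples, a family $\mathcal P$ of truncated Gaussians, a class of sets $\mathcal T$, and $\delta>0$.
> 1. Find any $\hat P\in\mathcal P$ within $\delta/3$ of the empirical measure on every set in $\mathcal T$.
> 2. Return its parameters $(\hat\mu,\hat\Sigma)$. For testing, accept if and only if $|\hat\mu|\le\alpha/2$.

With $O(\mathrm{VC}(\mathcal T)/\delta^2)$ samples, the true law qualifies in Step 1 with probability at least $0.9$. It then differs from $\hat P$ by less than $\delta$ on $\mathcal T$.

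We use two further results.

**Fact A** ([BBvH23, Corollary 2.2 and Lemma 2.5]). Let $X$ be a matrix with centered jointly Gaussian entries and both dimensions at most $N$. Let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\mathbb E\|X\|\le C\big(\|\mathbb EXX^\top\|^{1/2}+\|\mathbb EX^\top X\|^{1/2}+v\log^{3/2}N\big).$$

**Fact B** (consequences of the log-Sobolev inequality; see [BG99]). For the uniform measure on $(\mathbb R/2\pi\mathbb Z)^n$ and smooth real $f$ of mean zero,
$$\mathbb Ef^2\le\mathbb E|\nabla f|^2,\qquad \mathbb Ef^4\le C\,\mathbb E|\nabla f|^4,\qquad \mathbb Ee^f\le\mathbb Ee^{|\nabla f|^2}.$$

## 3 Testing under Few Constraints

### 3.1 Upper Bound

**Theorem 1.** Fix $k,s\ge1$. There is a constant $C$ such that the following holds for all $d$ and all $\alpha,\beta\in(0,1/2]$. Suppose we receive samples from $\mathcal N(\mu,\Sigma,w)$, where $w\in\mathcal W(k,s)$ is unknown and has survival mass at least $\beta$.

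(a) If $\Sigma=I_d$, then $d^{\max\{1,\lfloor k/2\rfloor\}}(\alpha\beta)^{-C}$ samples suffice to estimate $\mu$ within distance $\alpha$.

(b) If $\Sigma\succ0$ is unknown, then $d^{\max\{2,\lfloor k/2\rfloor\}}(\alpha\beta)^{-C}$ samples suffice to estimate $\mathcal N(\mu,\Sigma)$ within total variation distance $\alpha$.

Both guarantees hold with probability at least $0.9$.

Part (a), at accuracy $\alpha/3$, gives a tester. Part (b) gives a tester against alternatives of arbitrary nondegenerate covariance, because $|\mu|\ge\alpha$ implies $d_{\rm TV}(\mathcal N(\mu,\Sigma),\gamma)\ge\Phi(\alpha)-\frac12$.

The proof rests on two lemmas, proved in Appendices A and B. When variables $g_a$ are given weights $j_a$, the *weight* of a polynomial is its weighted degree.

**Lemma 2 (Gaussian coordinates).** Fix $k,K,r$ with $K\ge k$. Let $F_1,\dots,F_r$ be polynomials on $\mathbb R^d$ of degree at most $k$ and norm at most 1, and let $\eta\in(0,1/2]$. There are $M\le\eta^{-C}$ polynomials $Z=(z_1,\dots,z_M)$, of degrees $j_a\in[k]$, with the following properties. Give the $a$-th coordinate of $g\sim\mathcal N(0,I_M)$ weight $j_a$.

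(a) For each $i$ there is a polynomial $h_i$ of weight at most $\deg F_i$ and norm $O(1)$ with $\|F_i-h_i(Z)\|\le\eta$.

(b) For every $r$-tuple $u$ of polynomials of weight at most $K$ and norm at most 1, and every 1-Lipschitz $\phi$,
$$|\mathbb E\phi(u(Z))-\mathbb E\phi(u(g))|\le\eta .$$

**Lemma 3 (Orthant probabilities cannot absorb a tilt).** Fix $s,K$. For $i=0,1$ and $z\in\mathbb R^M$, let
$$v_i(z)=\Pr[\mathcal N(f_i(z),\Lambda_i(z))\in B_i].$$
Here $B_i\subseteq\mathbb R^s$ is a union of orthants, $f_i$ and $\Lambda_i$ have polynomial entries of degree at most $K$, and $\Lambda_i(z)\succ0$ for all $z$. Let $\ell$ be a polynomial of degree at most $K$, and let $\lambda\in(0,1/2]$. Suppose that, under $\gamma$,
$$\lambda\le\sqrt{\operatorname{Var}\ell}\le1/\lambda\qquad\text{and}\qquad\mathbb E\frac{v_0}{1+e^\ell}\ge\lambda .$$
Then
$$\mathbb E\Big(\frac{v_0-e^\ell v_1}{1+e^\ell}\Big)^2\ge\lambda^C .$$

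The constant in Lemma 3 does not depend on $M$, on the sizes of the coefficients, or on the conditioning of $\Lambda_i$.

Let $m$ be the exponent of $d$ in the relevant part of Theorem 1. Increasing $k$ if necessary, we may assume $k=2m+1$.

Let $\mathcal T_M$ consist of intersections of at most $C$ sets of the form $\{u(Z(x))\ge0\}$ or $\{u(Z(x))>0\}$. Here $Z$ is any $M$-tuple of polynomials of degree at most $m$, and $\deg u\le2k$. Membership of a given point is decided by $O(1)$ bounded-degree inequalities in $M^{O(1)}d^m$ parameters. By [GJ95], $\mathrm{VC}(\mathcal T_M)\le M^{O(1)}d^m$ for $M\ge2$.

**Lemma 4 (Separation).** For $i=0,1$, let $P_i=\mathcal N(\mu_i,\Sigma_i,w_i)$, with $w_i\in\mathcal W(k,s)$ of survival mass $\zeta_i\ge\beta$. Suppose the two untruncated Gaussians are at total variation distance at least $\alpha$, and that $\Sigma_0=\Sigma_1$ or $m\ge2$. Then $|P_0(E)-P_1(E)|\ge(\alpha\beta)^C$ for some $E\in\mathcal T_M$ with $M\le(\alpha\beta)^{-C}$.

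*Proof.* All the classes are affine invariant, so take $\mathcal N(\mu_0,\Sigma_0)=\gamma$. Then
$$\frac{dP_0}{d\gamma}=\frac{w_0}{\zeta_0},\qquad\frac{dP_1}{d\gamma}=\frac{e^\ell w_1}{\zeta_0},$$
where $\ell$ is a polynomial of degree at most $\min\{m,2\}$ and $\mathbb Ee^\ell=\zeta_0/\zeta_1$.

*Step 1: the size of $\ell$.* Put $T=\log(10/\beta)$. Then $P_1(\ell<-T)\le0.1$, and Markov's inequality gives $P_0(\ell>T)\le0.1$. If $P_0(\ell<-T)\ge0.4$, the set $\{\ell<-T\}$ proves the lemma.

Otherwise $\mathbb E[w_0\mathbf 1_{|\ell|\le T}]\ge\beta/2$. This gives $\mathbb E[w_0/(1+e^\ell)]\ge\beta^2/22$ and, by Carbery–Wright, $\|\ell\|\le CT/\beta^2$.

The KL divergence between the untruncated Gaussians is $\log\mathbb Ee^{\ell-\mathbb E\ell}$. This is $O(\operatorname{Var}\ell)$ for a quadratic of small variance. Pinsker's inequality therefore gives $\operatorname{Var}\ell\ge c\alpha^2$. So, for some $\lambda=(\alpha\beta)^{O(1)}$,
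$$\|\ell\|\le1/\lambda,\qquad\sqrt{\operatorname{Var}\ell}\ge\lambda,\qquad\mathbb E\frac{w_0}{1+e^\ell}\ge\lambda.\tag{1}$$

*Step 2: smoothing.* Let $(p_i,\Omega_i,B_i)$ define $w_i$. Scale each coordinate of $p_i(x)+\xi_i$ to have $L^2$ norm 1, replacing an identically zero coordinate by the constant 1. For small $\kappa>0$ put
$$\chi_i(y)=\Pr[\mathcal N(y,\Omega_i+\kappa^2I_s)\in B_i].$$
By Carbery–Wright, $\mathbb E|w_i-\chi_i(p_i)|=O(\kappa^{1/k})$.

The first two derivatives of $\chi_i$ are $O(\kappa^{-2})$. Hence $\mathbb E\chi_i(\mathcal N(f,V))$ is an $O(\kappa^{-2})$-Lipschitz function of $(f,V)$ on the set $V\succeq0$.

*Step 3: the test function.* Apply Lemma 2, with $K=2k$ and $r$ a large constant, to $\lambda\ell$ and the coordinates of $p_0,p_1$. We obtain approximations $\tilde\ell(Z)$ to $\ell$ and $h_i(Z)$ to $p_i$.

Split $g=(z,g')$ into the variables of weight at most $m$ and the rest. The polynomial $\tilde\ell$ involves only $z$. A product of two variables from $g'$ has weight at least $2m+2>k$, so
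$$h_i=f_i(z)+A_i(z)g'.$$
The entries of $V_i=A_iA_i^\top=\operatorname{Cov}(h_i\mid z)$ have weight at most $2k$ and norm $O(1)$. The function $v_i(z)=\mathbb E[\chi_i(h_i)\mid z]$ has the form required by Lemma 3, with $\Lambda_i=V_i+\Omega_i+\kappa^2I_s$. Define
$$\psi=\frac{v_0-e^{\tilde\ell}v_1}{1+e^{\tilde\ell}},\qquad\varphi(x)=\frac{\psi(Z(x))}{1+e^{\ell(x)}}.$$
Then $|\psi|\le1$, and $\psi$ is an $O(\kappa^{-2})$-Lipschitz function of $U=(f_0,V_0,f_1,V_1,\tilde\ell)$. Moreover,
$$\zeta_0(\mathbb E_{P_0}\varphi-\mathbb E_{P_1}\varphi)=\mathbb E\Big[\psi(Z)\frac{w_0-e^\ell w_1}{1+e^\ell}\Big].$$

On the right, replace $w_i$ by $\chi_i(p_i)$, then $(p_i,\ell)$ by $(h_i(Z),\tilde\ell(Z))$, and finally $Z$ by $g$. By Step 2 and Lemma 2, the total error is $O(\kappa^{1/k}+\eta\kappa^{-2}\lambda^{-1})$. Conditioning on $z$ shows that the resulting expectation equals $\mathbb E\psi(z)^2$.

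The same replacements transfer (1) to $v_0$ and $\tilde\ell$, with $c\lambda$ in place of $\lambda$. For the variance, use that $\min_a\mathbb E|\ell-a|$ is comparable to $\sqrt{\operatorname{Var}\ell}$ and is an infimum of expectations of Lipschitz functions.

Lemma 3 gives $\mathbb E\psi^2\ge(c\lambda)^{C}$, independently of $\kappa$ and $\eta$. Choosing first $\kappa$ and then $\eta$ as large powers of $\lambda$, we obtain
$$\mathbb E_{P_0}\varphi-\mathbb E_{P_1}\varphi\ge\delta:=\lambda^{O(1)}.$$

*Step 4: from a function to a set.* The function $\varphi$ is a $\lambda^{-O(1)}$-Lipschitz function of $(U(Z),\ell)$. This vector has bounded dimension, and its first moment under $P_0$ is $\lambda^{-O(1)}$.

Take a cube of $P_0$-mass at least $1-\delta/10$. Divide it into $N=\lambda^{-O(1)}$ boxes on each of which $\varphi$ varies by at most $\delta/10$. Some box must have probabilities differing by at least $\delta/(10N)$ under $P_0$ and $P_1$. Its preimage lies in $\mathcal T_{M+1}$, because $U$ uses only coordinates of $Z$ of degree at most $m$. ∎

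*Proof of Theorem 1.* Run Algorithm 1 with the class and gap of Lemma 4, over all models satisfying the theorem's assumptions. For (a), use accuracy $\varepsilon^*(\alpha)=\Theta(\alpha)$ in the lemma. ∎

### 3.2 Lower Bound

**Theorem 5.** Fix $k\ge2$, $\alpha\in(0,1]$ and $\varepsilon\in(\varepsilon^*(\alpha),1)$. Mean testing over $\mathcal S(k,1)$ requires $\Omega(d^{\lfloor k/2\rfloor})$ samples.

Following [DGTZ18], we imitate randomized selection by a random set. Put
$$\mu_0=0,\quad\mu_1=\alpha e_1,\quad\theta_0(x)=\alpha(\alpha/2-x_1),\quad\theta_1=-\theta_0,\quad w_i=\min\{1,e^{-\theta_i}\}.$$
For both $i$, the density of $\mathcal N(\mu_i,I_d)$ multiplied by $w_i$ is the minimum of the two Gaussian densities. Its integral is $1-\varepsilon^*$.

**Lemma 6.** Let $n$ be large in terms of $\alpha$ and $\varepsilon$. Suppose that for each $i\in\{0,1\}$ there is a random set $S_i\in\mathcal S(k,s)$ with the following property. Labelling $n$ points from $\mathcal N(\mu_i,I_d)$ by membership in $S_i$ gives a joint law within total variation $0.01$ of labelling them by independent $\mathrm{Bernoulli}(w_i(x))$ variables. Then testing requires more than $n/2$ samples.

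*Proof.* Under independent labels, the positive points have the same law for both $i$, and their expected fraction is $1-\varepsilon^*>0.6$. Hence $\lfloor n/2\rfloor$ samples from $\mathcal N(\mu_i,I_d,S_i)$, averaged over $S_i$, are within $0.02$ of a common law.

Except with probability $0.02$, the fraction of positive labels is within $(\varepsilon-\varepsilon^*)/2$ of both $1-\varepsilon^*$ and the mass of $S_i$. In that case the mass is at least $1-\varepsilon$. A valid tester would therefore have advantage at least $2\cdot0.98\cdot\frac23-1>0.04$, a contradiction. ∎

Given a fixed integer $m$, choose disjoint blocks $y^1,\dots,y^m$ of $d'=\lfloor(d-2)/m\rfloor$ coordinates each, avoiding $x_1$ and $x_2$. Put
$$D=(d')^m,\qquad\Psi(x)=\bigotimes_{b=1}^m\frac{y^b}{\sqrt{d'}}\in\mathbb R^D.$$
The next two lemmas are proved in Appendix C.

**Lemma 7.** Let $\Delta$ be a real symmetric $n\times n$ matrix with zero diagonal and $\|\Delta\|\le c$, where $c$ is a small absolute constant. Let $g$ be a circular complex Gaussian vector with covariance $I_n+\Delta$. Then
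$$1+\chi^2\big(\mathrm{Law}(|g_1|^2,\dots,|g_n|^2)\,\big\|\,\mathrm{Exp}(1)^{\otimes n}\big)\le\exp\Big(C\sum_{j,l}\Delta_{jl}^4\Big).$$

**Lemma 8.** Let $I_n+\Delta$ be the Gram matrix of $n\le\delta D$ independent copies of $\Psi/|\Psi|$, where $\delta\le1$. For large $d$, with probability at least $0.999$, we have $\|\Delta\|\le C\sqrt\delta+o(1)$ and $\sum\Delta_{jl}^4\le C\delta^2$.

*Proof of Theorem 5.* Take $m=\lfloor k/2\rfloor$ and a standard complex Gaussian vector $G\in\mathbb C^D$. With $u_b=|y^b|^2/d'-1$, we have $|\Psi|^2=\prod_b(1+u_b)$. The polynomial $\sigma=|\Psi|^2-\prod_bu_b$ has degree only $2m-2$. Therefore
$$S_i=\{x:\ |\langle G,\Psi(x)\rangle|^2\ge\sigma(x)\theta_i(x)\}\in\mathcal S(k,1).$$

Take $n=\lfloor\delta D\rfloor$ points and condition on them. On the event of Lemma 8, Lemma 7 shows that the values $|\langle G,\Psi\rangle|^2/|\Psi|^2$ are within total variation $O(\delta)$ of independent $\mathrm{Exp}(1)$ variables.

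With probability $1-o(1)$, all points have $|u_b|\le1/4$. Each label is then obtained by thresholding, at $\theta_i(x)$, an exponential variable of rate
$$\frac{\sigma}{|\Psi|^2}=1-\prod_b\frac{u_b}{1+u_b}.$$
Rate 1 would give exactly $\mathrm{Bernoulli}(w_i(x))$. The squared Hellinger distance between the two exponential laws is $O(\prod_bu_b^2)$, which has expectation $O(1/D)$.

Summing over the points adds $O(\sqrt\delta)$ to the total variation distance. For a small constant $\delta$, Lemma 6 applies. ∎

## 4 Testing under Many Constraints

**Theorem 9.** Fix $k\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(\varepsilon^*(\alpha),1)$. There is a constant $C$ such that, for large $d$ and $C\log^2d\le s\le2^{\sqrt d}$, the sample complexity of mean testing over $\mathcal S(k,s)$ lies between
$$\frac{sd^k}{C\log^2(sd)}\qquad\text{and}\qquad Csd^k\log s.$$

*Proof.* **Upper bound.** This is the VC argument of [KTZ19]. Let $P_i=\mathcal N(\mu_i,I_d,S_i)$ be any two admissible models, with density ratio $e^\ell$ on $S_0\cap S_1$. Their total variation distance is attained on
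$$S_0\cap(S_1^c\cup\{\ell<0\})\in\mathcal S(k,2s+1).$$
By Sauer's lemma, and since there are $2^{O(s)}$ formula shapes, this class has VC dimension $O(sd^k\log s)$.

Suppose the distance is at most $\delta\le1/8$. Markov's inequality gives $|\ell|\le8\delta$ on a set of $P_0$-mass at least $1/2$, hence of Gaussian mass at least $(1-\varepsilon)/2$. Before truncation, $\ell$ is Gaussian with standard deviation $|\mu_0-\mu_1|$. So $|\mu_0-\mu_1|=O(\delta)$, and Algorithm 1 applies.

**Lower bound.** We extract uniform variables by reducing polynomials modulo 1, as in Gaussian smoothing [MR07]. Use $\Psi$ with $m=k$, and the notation $\mu_i,\theta_i,w_i$ of Section 3.2. Put
$$L=\lceil C_1\log(sd)\rceil,\qquad J=\lfloor cs/L^2\rfloor\ge1,\qquad n=\lfloor JD/4\rfloor .$$

Divide the $x_2$-axis into $J$ cells of equal Gaussian mass. In each cell, take fresh independent vectors $G_0,\dots,G_{3L}\sim\mathcal N(0,I_D)$, and set
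$$q_r(x)=\sqrt L\,\langle G_r,\Psi(x)\rangle .$$
For an affine function $f$, define the formula
$$E_r(f)=\bigvee_{a=-L}^{L}\{a\le q_r<a+f\},$$
which has $O(L)$ leaves. When $|q_r|\le L$ and $f\le1$, it says that $(q_r\bmod1)<f$.

Let $\pi_r=\Pr[\mathrm{Poisson}(L)\ge r]$. Within each cell, define $S_i$ as the complement of
$$\bigvee_{r=1}^{3L}\big(E_0(\pi_r)\wedge E_r(\theta_i/L)\big).$$
The whole formula has $O(JL^2)\le s$ leaves.

Suppose first that the residues $q_r\bmod1$ were independent and uniform. The first would specify a $\mathrm{Poisson}(L)$ number $N$ of coin flips. When $\theta_i\le L$, the point would survive with probability
$$\mathbb E\big(1-\max\{\theta_i,0\}/L\big)^{\min\{N,3L\}}=w_i+O(e^{-cL}).$$

It remains to show that the residues at all $n$ points are jointly close to uniform. With probability $1-o(1)$, every cell receives at most $D/2$ points, and every point satisfies $\frac12\le|\Psi|\le2$, $\theta_i\le L$ and $|q_r|\le L$ for all $r$.

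For a given point, let $\Pi$ project onto the orthogonal complement of the features of the earlier points in its cell. If there are at most $D/2$ of those, then $|\Pi\Psi|^2/|\Psi|^2$ has mean at least $1/2$. This quantity is 2-Lipschitz in each direction $y^b/|y^b|$. By concentration on a product of spheres, it exceeds $1/4$ except with probability $e^{-cd}$. Since $ne^{-cd}=o(1)$, this holds for all points.

Thus, given the points and all earlier values of the polynomials, each new value $q_r(x)$ is Gaussian with variance at least $L/16$. Its residue is within $e^{-cL}$ of uniform, by the Fourier series of the wrapped Gaussian. The accumulated error is $O(nLe^{-cL})=o(1)$ when $C_1$ is large. Lemma 6 finishes the proof. ∎

## 5 Conclusion and Future Work

In the regime where arbitrary truncation makes testing impossible, a fixed number of constraints of degree $k\ge2$ costs $\Theta(d^{\lfloor k/2\rfloor})$ samples. Order $\log^2d$ constraints already raise the exponent to $k$.

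We have not located the transition between these cases. The exponent $C(k,s)$ of $1/(\alpha\beta)$ in Theorem 1 is not explicit, and the best dependence on $\alpha$ is open. It is also open which sample exponents can be attained in polynomial time.

## References

- [BBvH23] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- [BCG17] S. Bobkov, G. Chistyakov, F. Götze. Second order concentration on the sphere. *Commun. Contemp. Math.*, 2017.
- [BG99] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- [BS10] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS 2010.
- [CGWY25] C. Canonne, T. Gouleakis, Y. Wang, J. Q. Yang. Gaussian mean testing under truncation. 2025.
- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
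- [DDMS11] M. Deneufchâtel, G. Duchamp, V. Hoang Ngoc Minh, A. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. CAI 2011.
- [DGTZ18] C. Daskalakis, T. Gouleakis, C. Tzamos, M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS 2018.
- [DLNS24] A. De, H. Li, S. Nadimpalli, R. Servedio. Detecting low-degree truncation. STOC 2024.
- [DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.
- [Hec79] J. Heckman. Sample selection bias as a specification error. *Econometrica*, 1979.
- [HMP24] R. Herry, D. Malicet, G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
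- [Jon26] C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
- [Kan12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.
- [KTZ19] V. Kontonis, C. Tzamos, M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS 2019.
- [LMZ24] J. Lee, A. Mehrotra, M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS 2024.
- [LSSW26] H. Liu, D. N. Sridharan, D. Steurer, M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298.
- [MDG16] W. Miao, P. Ding, Z. Geng. Identifiability of normal and normal mixture models with nonignorable missing data. *JASA*, 2016.
- [MR07] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
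- [NP12] I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge, 2012.
- [Pla54] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.
- [VW26] A. Vári-Kakas, M. Wiedmer. A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812.
- [WOG26] Y. Wang, R. I. Oliveira, T. Gouleakis. Mean testing under truncation beyond Gaussian. arXiv:2605.01335.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## A Proof of Lemma 2

For a tensor $T$ and a set $E$ of its index positions, let $\|T\|_E$ be the operator norm of $T$ viewed as a matrix with rows indexed by the positions in $E$. Let $\|T\|_\flat$ be the maximum over nonempty proper $E$, taken to be zero for vectors.

Let $V_j$ be a space of symmetric tensors of order $j$, for each $j\le k$. For a set partition $\pi$, put $V_\pi=\bigotimes_{b\in\pi}V_{|b|}$, with each factor placed in the positions of its block.

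Fix an integer $A\ge2$. Call the spaces *regular*, with bounds $M_1\ge\dots\ge M_k$, if $\dim V_j\le M_j$ and:

(i) $\|q\|_\flat\le M_j^{-A}|q|$ for every $q\in V_j$;

(ii) $V_j\perp V_\pi$ for every partition $\pi$ of $[j]$ with at least two blocks.

Regularity has two consequences. First, suppose $T\in V_\pi$ and $E$ *splits* a block of size $i$, meaning that it contains some but not all of that block. Expand $T=\sum_aq_a\otimes T_a$ in an orthonormal basis of that factor. Then
$$\|T\|_E\le M_i^{-A}\sum_a|T_a|\le M_i^{1/2-A}|T|.\tag{2}$$

Second, if $\pi\ne\pi'$, then unit tensors $T\in V_\pi$ and $T'\in V_{\pi'}$ satisfy
$$|\langle T,T'\rangle|\le M_k^{1-A}.\tag{3}$$
To see this, take a largest block $b$ belonging to only one of the partitions, say $\pi$, and put $j=|b|$. If $b$ is a union of blocks of $\pi'$, the inner product vanishes by (ii). Otherwise $b$ splits a block of $\pi'$ of size $i\le j$. Expanding $T$ along $b$ and applying (2) to $T'$ gives the bound $M_j^{1/2}M_i^{1/2-A}\le M_k^{1-A}$.

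**Lemma 10.** Let $N$ be large in terms of $k$ and $A$. Given at most $N$ symmetric tensors of order at most $k$ and norm at most 1, there are regular spaces with $M_k=N$ and $M_1\le N^{C}$ such that each tensor is within $1/N$ of $\sum_\pi V_\pi$.

*Proof.* We use induction on $k$. For $k=1$, take the span.

For $k>1$, put $\tau=N^{-A-3}$. Start with $R$ equal to an input tensor $T_i$ of order $k$. While $\|R\|_\flat>\tau$, choose symmetric unit tensors $a,b$ of lower order with $\langle R,a\otimes b\rangle>\tau$, and subtract $\langle R,a\otimes b\rangle\operatorname{sym}(a\otimes b)$ from $R$. Each step reduces $|R|^2$ by at least $\tau^2$. After at most $\tau^{-2}$ steps, we reach a remainder $R_i$ with $|R_i|\le1$ and $\|R_i\|_\flat\le\tau$.

Apply the induction hypothesis, with parameter $\tau^{-3}$, to the lower-order inputs and to all the tensors $a,b$. Let $\mathcal L$ be the sum of the $V_\pi$ over partitions of $[k]$ with at least two blocks. This space is invariant under permutations of positions, and $T_i-R_i$ is within $2\tau$ of it.

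By (3) for the lower orders, the orthogonal projections satisfy $\|\Pi_{\mathcal L}-\sum_\pi\Pi_\pi\|=O(\tau^3)$. We also have $\|\Pi_\pi R_i\|_E\le\tau$ for every nonempty proper $E$. If $E$ is a union of blocks, this holds because $\Pi_\pi$ acts by separate projections on rows and columns. Otherwise it follows from (2). Thus the symmetric tensor $R_i'=R_i-\Pi_{\mathcal L}R_i$ satisfies $\|R_i'\|_\flat=O(\tau)$.

Form the matrix with columns $R_i'$. Let $V_k$ be the span of its left singular vectors with singular value at least $1/(2N)$. Property (ii) holds by construction.

A unit tensor in $V_k$ is a combination of the columns whose coefficients have $\ell_1$ norm at most $2N^{3/2}$. Its $\flat$-norm is therefore $O(N^{3/2}\tau)\le N^{-A}$, which is (i). Finally, $T_i$ is within $2\tau+1/(2N)\le1/N$ of $\mathcal L+V_k$. ∎

*Proof of Lemma 2.* Let $H(T)$ be the multiple Wiener integral of $T$, that is, its inner product with the Hermite tensor of the same order. For a symmetric tensor $q$ of order $j$, the product formula [NP12] reads
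$$H(q)H(T)=\sum_{|E|\le j}\frac{j!}{(j-|E|)!}\,H(q\otimes_ET).\tag{4}$$
Here $\otimes_E$ contracts $q$ against the positions $E$ of $T$. The formula for $\langle\nabla H(q),\nabla H(T)\rangle$ is the same, with an extra factor $|E|$ in each term.

Apply Lemma 10 to the chaos tensors of the $F_i$. The constant $A$ and the parameter $N$ will be chosen below. Take orthogonal bases $(q_a)$ of the spaces $V_j$, where $q_a$ has order $j_a$ and $|q_a|^2=1/j_a!$. Put $z_a=H(q_a)$. Define a linear map on polynomials in $g$ by its values on Hermite polynomials:
$$\mathcal J(\mathrm{He}_\nu)=H\Big(\bigotimes_aq_a^{\otimes\nu_a}\Big).$$

All polynomials below have bounded weight. Grouping Hermite terms by the weights of their variables writes $\mathcal J(h)$ as a sum of $O(1)$ terms $H(T)$, with $T\in V_\pi$ and $|T|=O(\|h\|)$. Conversely, each such $H(T)$ equals $\mathcal J(h)$ for some $h$ of norm $O(|T|)$ whose weight is the order of $T$.

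Say that $h$ has *level* at most $j$ if it uses only variables of weight at most $j$. Write $\approx_j$ for equality up to $O(M_j^{C-A})$ in $L^2$, where $C$ does not depend on $A$. For large $A$, the relation $\approx_{j-1}$ implies $\approx_j$. Also, $\approx_j$ survives sums and scalings of size $M_j^{O(1)}$.

*Multiplication.* Let $j_a=j$, and let $h$ have level at most $j$ and norm at most 1. Apply (4) to $z_a\mathcal J(h)$.

- The term $E=\emptyset$ raises the Hermite index $\nu_a$ by one.
- The terms where $E$ is a block of size $j$ sum to $\mathcal J(\partial_ah)$.
- The terms with $0<|E|<j$ are negligible by (i).
- Every other term has $|E|=j$. It vanishes by (ii) or is negligible by (2).

Since $g_a\mathrm{He}_\nu=\mathrm{He}_{\nu+e_a}+\partial_a\mathrm{He}_\nu$, we obtain
$$z_a\mathcal J(h)\approx_j\mathcal J(g_ah),\qquad\tfrac1j\langle\nabla z_a,\nabla\mathcal J(h)\rangle\approx_j\mathcal J(\partial_ah).\tag{5}$$

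Expand $h$ in monomials of the variables of weight $j$. There are $M_j^{O(1)}$ terms, and their coefficients have level below $j$ and norm $M_j^{O(1)}$. Induction on the level and repeated use of (5) give $h(Z)\approx_j\mathcal J(h)$.

By (3), the approximations in Lemma 10 have components of norm $O(1)$ in each $V_\pi$. This proves (a) with error $O(1/N)$, once $A$ is large.

We also obtain the following, for $j_a=j_b=j$ and $h$ of level below $j$ and norm $M_j^{O(1)}$:
$$\tfrac1j\langle\nabla z_a,\nabla z_b\rangle\approx_j\delta_{ab},\qquad\langle\nabla z_a,\nabla(h(Z))\rangle\approx_j0.\tag{6}$$

*Replacement.* Suppose first that $\phi$ has bounded first and second derivatives. Replace the coordinates of $Z$ by independent Gaussians one level at a time, starting from level $k$.

At level $j$, condition on the Gaussians already inserted. The restricted polynomials have norms with bounded moments, and the bounds below are polynomial in those norms. Put
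$$Y_t=\sqrt t\,Z^{(j)}+\sqrt{1-t}\,g^{(j)},\qquad\Theta(y,x)=\phi\big(u(Z^{(<j)}(x),y)\big).$$
Gaussian integration by parts, including the identity $\mathbb E[z_aF]=\frac1j\mathbb E\langle\nabla z_a,\nabla F\rangle$, gives
$$\frac{d}{dt}\mathbb E\Theta(Y_t,x)=\frac12\sum_{a,b}\mathbb E\Big[\partial_{ab}\Theta\cdot\Big(\frac{\langle\nabla z_a,\nabla z_b\rangle}{j}-\delta_{ab}\Big)\Big]+\frac1{2j\sqrt t}\sum_a\mathbb E\langle\nabla z_a,\nabla_x\partial_a\Theta\rangle .$$

Expand $u$ in monomials of $y$ and apply the chain rule. There are $M_j^{O(1)}$ terms. Each is the product of an error from (6), a polynomial of norm $M_j^{O(1)}$, and a first or second derivative of $\phi$.

For large $A$, integrating over $t$ and summing over the levels gives total error $O\big((\|\nabla\phi\|_\infty+\|\nabla^2\phi\|_\infty)/N\big)$. Mollifying a 1-Lipschitz $\phi$ at scale $N^{-1/2}$ gives (b) with error $O(N^{-1/2})$. Take $N$ to be a large power of $1/\eta$. ∎

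## B Proof of Lemma 3

An *algebraic germ* is a function holomorphic near $t=0$ and algebraic over $\mathbb C(t)$. Call a differential form *admissible* if it is a complex linear combination of forms
$$e^{-a^2/2}\,da\qquad\text{and}\qquad e^R\,\frac{du}{u},$$
where $a,R,u$ are algebraic germs and $u(0)\ne0$. Let $\mathcal I$ be the complex span of 1 and all iterated integrals, from 0, of admissible forms.

**Lemma 11.** If $W_0,W_1\in\mathcal I$ and $W_0=e^\ell W_1$ for a nonconstant algebraic germ $\ell$, then $W_0=0$.

*Proof.* The finitely many germs involved generate, over $\mathbb C(t)$, the function field $\mathbb K$ of a compact Riemann surface. All germs below lie in $\mathbb K$. Let $\mathcal R$ be the ring of finite sums $\sum_Ru_Re^R$, where $u_R,R\in\mathbb K$ and $R(0)=0$.

*Step 1: the exponentials are independent.* If $R\ne0$ and $u\ne0$, then $(ue^R)'\ne0$. Indeed, $dR$ has a multiple pole, whereas $du/u$ has only simple poles.

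So dividing a sum by one of its terms and differentiating removes exactly one term. Repeating this shows that the $e^R$ are linearly independent over $\mathbb K$. It also shows that any nonzero element of $\mathcal R$ can be turned into 1 by differentiations and multiplications by elements of $\mathcal R$.

*Step 2: no nonzero admissible form lies in $d\mathcal R$.* Write the form as $\sum_Re^R\xi_R$. Each $\xi_R$ is a combination of logarithmic differentials and of differentials $da$ for which $a^2+2R$ is constant. If the form is exact, Step 1 gives $\xi_R=du+u\,dR$ for some $u\in\mathbb K$.

At a point where $R$ is finite, $\xi_R$ has at most a simple pole. So $u$ has no pole there.

At a pole of $R$ of order $n$, the form $\xi_R$ has a pole of order at most $n/2+1$. If $u$ did not vanish there, then $u\,(du/u+dR)$ would have a pole of order at least $n+1$. So $u$ vanishes there.

Thus $u$ has no poles and is constant, and it is zero when $R\ne0$. In every case $\xi_R=0$.

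*Step 3: iterated integrals are independent over $\mathcal R$.* Choose a complex basis $\omega_a\,dt$ for the span of the forms involved. For words $\sigma$, define $I_\emptyset=1$ and $I_{a\sigma}=\int_0^t\omega_aI_\sigma$. Order words by length and then lexicographically.

Suppose $\sum_\sigma c_\sigma I_\sigma=0$ is a nontrivial relation over $\mathcal R$, with leading word $\sigma_0$ as small as possible. Its derivative is a relation with coefficients $c_\sigma'+\sum_a\omega_ac_{a\sigma}$. In particular, the leading coefficient is simply differentiated. By Step 1 we may therefore assume $c_{\sigma_0}=1$.

The differentiated relation is now trivial, by minimality. So all coefficients of words of maximal length are constant. The word $\sigma_0$ is nonempty, say $\sigma_0=a_0\sigma$. Then
$$\sum_ac_{a\sigma}\omega_a=-c_\sigma',$$
which contradicts Step 2.

Finally, write $W_i=\sum_\sigma c^i_\sigma I_\sigma$ with constant coefficients. Step 3 gives $c^0_\sigma=e^\ell c^1_\sigma$ for every $\sigma$. Since $\ell$ is nonconstant, all these coefficients vanish. ∎

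*Proof of Lemma 3.* We express $v_0$ and $v_1$ as elements of $\mathcal I$ along a random curve, and then make Lemma 11 quantitative.

*Step 1: orthant probabilities.* After changes of sign, each $v_i$ is a sum of at most $2^s$ probabilities $\Pr[Y\ge0]$, with $Y\sim\mathcal N(f,\Lambda)$. For $E\subseteq[s]$, put
$$O_E=\Pr[Y_j\ge0\text{ for all }j\notin E\mid Y_E=0],$$
so that $O_{[s]}=1$. Under this conditioning, let $a_j$ be the mean of $Y_j$ divided by its standard deviation, and let $\rho_{jl}$ be the correlations. Plackett's formula gives
$$dO_E=\sum_{j\notin E}O_{E\cup\{j\}}\frac{e^{-a_j^2/2}}{\sqrt{2\pi}}\,da_j+\sum_{\substack{j<l\\ j,l\notin E}}O_{E\cup\{j,l\}}\frac{e^{-R_{jl}}}{2\pi}\,d\arctan b_{jl},\tag{7}$$
where
$$R_{jl}=\frac{a_j^2-2\rho_{jl}a_ja_l+a_l^2}{2(1-\rho_{jl}^2)}\ge0,\qquad b_{jl}=\frac{\rho_{jl}}{\sqrt{1-\rho_{jl}^2}}.$$
The squares of all the functions $a,b,R$ are ratios of polynomials in $z$, of degree at most some constant $K'\ge K$.

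*Step 2: a random curve.* For independent standard Gaussian vectors $z,z'$, put
$$z(t)=\frac{(1-t^2)z+2tz'}{1+t^2}.$$
This is standard Gaussian for every real $t$. For each nonzero numerator or denominator $F$ from Step 1, write
$$F(z(t))=\frac{F(z)\,u(t)}{(1+t^2)^{K'}},$$
where $u$ is a polynomial of degree at most $2K'$ with $u(0)=1$. By interpolation at fixed real nodes, the coefficients of $F(z)u(t)$ have $L^2$ norm $O(\|F\|)$.

Put $\ell_*(t)=\ell(z(t))-\ell(z)$. By the Gaussian Poincaré inequality, $\ell_*'(0)=2\langle\nabla\ell(z),z'\rangle$ has $L^2$ norm at least $2\lambda$.

Let $L=\lambda^{-C_1}$ with $C_1$ large. Later constants will not depend on $C_1$. By Chebyshev and Carbery–Wright, the following hold except with probability $\lambda/4$:

- the coefficients of every $u$, and of $(1+t^2)^{K'}\ell_*$, are at most $L$ in absolute value;
- $|\ell_*'(0)|\ge1/L$.

Also, $v_0(z)/(1+e^{\ell(z)})\ge\lambda/2$ with probability at least $\lambda/2$. Fix $(z,z')$ satisfying all these conditions. This event has probability at least $\lambda/4$.

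*Step 3: bounded parameters.* On the complex disc $|t|\le c/L$ we have $|\ell_*|\le1$. On the same disc, each of $a,b,R$ is its value $a_0,b_0,R_0$ at zero times a function $y=\sqrt{u_1/u_2}$ satisfying $|y-1|\le1/10$ and $|y'|=O(L)$. For an identically zero function, take $y=1$.

With $c_\pm=\pm ib_0/(1\pm ib_0)$, we have $|c_\pm|\le1$ and
$$2i\,d\arctan(b_0y)=d\log(1+c_+(y-1))-d\log(1+c_-(y-1)).$$
The two kinds of forms in (7) are therefore bounded on the disc by $O(Le^{-a_0^2/4})$ and $O(Le^{-R_0/2})$.

Iterating (7) writes $v_i(z(t))$ as a combination of $O(1)$ iterated integrals, with bounded coefficients. Each integral is $O(1)$ on the disc. Discard those that contain a form with $a_0^2/2>L$ or $R_0>L$. For real $t$ in the disc, we obtain
$$\frac{v_0(z(t))-e^{\ell(z(t))}v_1(z(t))}{1+e^{\ell(z)}}=Q(t)+O(e^{-L/2}),\qquad Q=W_0-e^{\ell_*}W_1.\tag{8}$$
Here $Q$ is holomorphic and $O(1)$ on the disc, and $W_0(0)\ge\lambda/2$. Each $W_i$ is a combination, with bounded coefficients, of iterated integrals of forms
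$$a_0e^{-a_0^2(y^2-1)/2}\,dy\qquad\text{and}\qquad e^{-R_0(y-1)}\,d\log(1+c_\pm(\tilde y-1)).\tag{9}$$

Collect into a vector $\vartheta$ the coefficients of these combinations, the numbers $a_0,R_0,c_\pm$, and the coefficients defining the $u$ and $\ell_*$. Use zeros for omitted terms and forms. Then $|\vartheta|=O(L)$, and the shape of the expression for $Q$ depends only on $s$ and $K$.

*Step 4: the Nullstellensatz.* Every Taylor coefficient $Q_j$ of $Q$ at zero is a polynomial in $\vartheta$, because each $u$ and each $y$ equals 1 at zero. For every complex $\vartheta$, the forms (9) are admissible. By Lemma 11, the polynomial $\ell_*'(0)W_0(0)$ vanishes wherever all the $Q_j$ vanish.

Hilbert's Nullstellensatz gives an identity
$$\big(\ell_*'(0)W_0(0)\big)^N=\sum_{j\le J}A_j(\vartheta)\,Q_j(\vartheta),$$
where $N$, $J$ and the polynomials $A_j$ depend only on $s$ and $K$. Consequently $\max_{j\le J}|Q_j|\ge L^{-C}$.

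Consider the interval $[0,\varrho c/L]$, where $\varrho\le1/2$. The degree-$J$ Taylor polynomial of $Q$ has root mean square at least $L^{-C}\varrho^J$ there. By Cauchy's estimates, the remainder is $O(\varrho^{J+1})$. Taking $\varrho$ to be a large fixed power of $1/L$, we find that $Q$ has root mean square at least $L^{-C}$ on a deterministic interval.

For large $C_1$, this dominates the error in (8). Replacing the denominator in (8) by $1+e^{\ell(z(t))}$ costs a constant factor. Averaging over $t$ and $(z,z')$, and using that each $z(t)$ is standard Gaussian, gives the lower bound $\lambda L^{-C}=\lambda^{O(1)}$. ∎

## C Omitted Proofs from Section 3.2

*Proof of Lemma 7.* The Laguerre polynomials form an orthonormal basis for $\mathrm{Exp}(1)$, with generating function $(1-u)^{-1}e^{-xu/(1-u)}$. For small $U=\operatorname{diag}(u_j)$, Gaussian integration gives
$$\mathbb E\prod_j(1-u_j)^{-1}e^{-|g_j|^2u_j/(1-u_j)}=\det(I+\Delta U)^{-1}.$$
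So the Laguerre coefficients of the likelihood ratio are the Taylor coefficients of the right side. By Parseval's identity,
$$1+\chi^2=\mathbb Ee^F,\qquad F=-2\log|\det(I-\Delta U)|,$$
where the $u_j$ are now independent and uniform on the unit circle. We bound this by second-order concentration, in the manner of [BCG17].

Put
$$N=(I-\Delta U)^{-1}\Delta,\qquad B=(|N_{jl}|^2)_{j,l},\qquad V=\sum_j|N_{jj}|^2.$$
The matrix $N$ is symmetric, and bounding row sums gives $\|B\|\le\|N\|^2\le4c^2$. The mean value property gives $\mathbb EF=0$ and $\mathbb EN=\Delta$.

Differentiating in the angle of $u_a$ gives $|\partial_aF|\le2|N_{aa}|$ and $\partial_aN_{jl}=iu_aN_{ja}N_{al}$. Therefore
$$|\nabla F|^2\le4V,\qquad|\nabla N_{jl}|^2=(B^2)_{jl},\qquad|\nabla V|^2\le4\|B\|^2V.$$

The fourth-moment inequality of Fact B, summed over the entries of $N$, gives
$$\mathbb E\|B\|_F^2\le8\sum\Delta_{jl}^4+C\,\mathbb E\|B^2\|_F^2\le8\sum\Delta_{jl}^4+\tfrac12\mathbb E\|B\|_F^2$$
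for small $c$. Since $\Delta$ has zero diagonal, the second-moment inequality then gives
$$\mathbb EV\le\mathbb E\operatorname{tr}B^2\le16\sum\Delta_{jl}^4.$$

Finally, the exponential inequality gives $\mathbb Ee^F\le\mathbb Ee^{4V}$ and, for small $c$,
$$\mathbb Ee^{4V}\le e^{4\mathbb EV}\,\mathbb Ee^{2V}\le e^{4\mathbb EV}(\mathbb Ee^{4V})^{1/2}.$$
Hence $\mathbb Ee^F\le e^{8\mathbb EV}$. ∎

*Proof of Lemma 8.* For $j\ne l$ we have $\mathbb E\Delta_{jl}^4=\big(3/(d'(d'+2))\big)^m=O(D^{-2})$. Markov's inequality gives the second claim.

For the first, let $X_b$ be the matrix whose rows are the features built from the first $b$ blocks. Thus $X_0$ is a column of ones. With probability $1-o(1)$, all rows of all these matrices have norm $1+o(1)$.

Condition on such an $X_{b-1}$, with rows $r_j$, and put $\rho=\|X_{b-1}\|/\sqrt{d'}$. Then $X=X_b$ is a Gaussian matrix with
$$\mathbb EXX^\top=\operatorname{diag}(|r_j|^2),\qquad\|\mathbb EX^\top X\|=\rho^2,\qquad v^2=O(1/d).$$
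Fact A gives $\mathbb E\|X\|\le C(1+\rho)$. Iterating with Markov's inequality shows that at the last step, $b=m$, we have $\rho\le C(\sqrt\delta+d^{-1/2})$ with probability as close to 1 as we wish.

Let $\tilde X$ be a conditionally independent copy of $X=X_m$. Jensen's inequality and a rotation of the pair $(X,\tilde X)$ give
$$\mathbb E\|XX^\top-\mathbb EXX^\top\|\le2\,\mathbb E\|X\tilde X^\top\|.$$

Given $\tilde X$, the matrix $Y=X\tilde X^\top$ is Gaussian. It satisfies $\|\mathbb EY^\top Y\|\le\rho^2\|\tilde X\|^2$ and $v^2=O(\|\tilde X\|^2/d)$. Also, $\mathbb EYY^\top$ is diagonal, with entries
$$\sum_l\langle r_j,r_l\rangle^2\,\frac{|\tilde y_l^m|^2}{(d')^2}=O(\rho^2\|\tilde X\|^2).$$
Fact A now gives $\mathbb E\|X\tilde X^\top\|\le C(1+\rho)(\rho+o(1))$. Markov's inequality and normalization of the rows finish the proof. ∎
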